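# A Second-Order Accurate Wild Bootstrap for Bias-Corrected Matching Estimators under Smoothness and Cramér Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otsu and Rai (2017) proved that a wild bootstrap is consistent for the bias-corrected matching estimator with a fixed number of matches. This article derives an Edgeworth expansion for the studentized estimator and constructs an adjusted wild bootstrap that reproduces it. With $k$ covariates and regression functions of Hölder smoothness $s\in[k,2k]$, the Kolmogorov error of this bootstrap and the coverage error of its one-sided intervals are at most of order $N^{-s/(2k)+\epsilon}$ for every $\epsilon>0$. The method is thus second-order accurate when $s>k$, and its error bound is $N^{-1+\epsilon}$ when $s=2k$. The results cover the average treatment effect and the effect on the treated. They require local polynomial bias correction, strict overlap, group sizes of the same order, a covariate density bounded above and below on a compact convex set, outcome moments of all orders, and Cramér's condition. For the average treatment effect, second-order accuracy holds without the adjustment if $s>k$ and the covariate density and propensity score are Hölder continuous. For the effect on the treated, it can fail without the adjustment even in a randomized experiment.

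## 1. Introduction

Nearest neighbor matching is a standard tool of program evaluation. Abadie and Imbens (2006, 2011) developed its large sample theory for a fixed number $M$ of matches and showed how to remove its bias by regression. Abadie and Imbens (2008) found that the naive bootstrap fails in this setting. Otsu and Rai (2015, 2017) restored validity with a wild bootstrap that holds the matches fixed and perturbs the terms of a linear representation. Their theorem gives consistency without a rate, and the 2015 version closes by asking about higher order properties.

Later work has remained at first order. Walsh, Jentsch and Hossain (2021) clarified the role of bias correction in the wild bootstrap. Lin and Han (2024), building on Lin, Ding and Han (2023), proved that the naive bootstrap is consistent when $M$ diverges suitably. The closest result is that of Shi, Bhattacharjee, Balasubramanian and Polonik (2024), who bound the Kolmogorov error of the normal and multiplier bootstrap approximations. Their bootstrap bounds pass through the normal approximation and are no smaller than $N^{-1/2}$. To our knowledge, no bootstrap has been shown to improve on the normal approximation for matching estimators.

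This paper provides such a bootstrap, for every fixed $M$ and every covariate dimension $k$. We show that the $N^{-1/2}$ term in the distribution of the studentized estimator has three components. One is the usual skewness, which multipliers with unit third moment reproduce (Liu, 1988, and Mammen, 1993). The other two come from the randomness of the matching weights and from the estimated residuals. We estimate these two and adjust the bootstrap statistic. If the regression functions have smoothness $s\in[k,2k]$, the resulting error is $O_p(N^{-s/(2k)+\epsilon})$. For $s=2k$ this is, up to $N^\epsilon$, the classical rate of the bootstrap-$t$ for a sample mean (Hall, 1992).

We also ask whether the adjustment can be dropped. For the average treatment effect, the two extra components are negligible when the covariate density and propensity score are Hölder continuous, because matching is invariant to rescaling. For the effect on the treated, we give an example in which the unadjusted bootstrap and the normal approximation both have error at least of order $N^{-1/2}$.

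The refinement needs more than consistency does. Besides the usual unconfoundedness, overlap and support conditions, we assume moments of all orders and Cramér's condition. We use specific local polynomial regressions, and we take the two groups to have sizes of the same order. The main theorem needs no continuity of the covariate density, propensity score or conditional variance, and it allows two-point multipliers.

Several ingredients are borrowed. Removing matching bias by polynomial fits on few neighbors is an idea of Holzmann and Meister (2024); see also Viel, Truquet and Yamane (2025). Kline and Santos (2012) studied when the wild bootstrap gives a refinement in linear regression. Terms analogous to our extra components appear in expansions for $U$-statistics (Helmers, 1991) and martingales (Mykland, 1993). Polynomial adjustments and jackknife estimates of Edgeworth coefficients are classical (Hall, 1992, and Putter and van Zwet, 1998).

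Section 2 describes the estimator and the assumptions. Section 3 presents the bootstrap and the main theorem. Section 4 studies the unadjusted bootstrap, and Section 5 concludes. Proofs are in Appendix A.

## 2. Setup

For $i=1,\dots,N$ we observe a treatment indicator $W_i\in\{0,1\}$, covariates $X_i\in\mathbb R^k$, and the outcome $Y_i=Y_i(W_i)$. Let $N_1=\sum_iW_i$, $D_i=(W_i,X_i)$ and $\mathbf D=(D_1,\dots,D_N)$, and let $\mathbf Z$ denote the whole sample. The parameter $\theta$ is one of
$$\tau=E[Y(1)-Y(0)],\qquad \tau^t=E[Y(1)-Y(0)\mid W=1].$$
To treat both at once, put $G_i=1$ if $\theta=\tau$ and $G_i=W_i$ if $\theta=\tau^t$, and let $N_G=\sum_iG_i$. Write $\mu(w,x)=E[Y\mid W=w,X=x]$.

**Assumption M.** (Conditions for $\tau$)

(i) $\{Y_i,W_i,X_i\}_{i=1}^N$ are i.i.d. copies of $(Y,W,X)$.

(ii) $X$ has compact convex support $\mathbb X$, on which its Lebesgue density lies between two positive constants.

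(iii) $W$ and $(Y(0),Y(1))$ are independent given $X$, and $c\le\Pr\{W=1\mid X\}\le1-c$ for some $c>0$.

(iv) For some $s\in[k,2k]$, each $\mu(w,\cdot)$ has derivatives of order $\lceil s\rceil-1$ on $\mathbb X$ that are Hölder continuous with exponent $s-\lceil s\rceil+1$. Also $\sup_{w,x}E[|Y|^q\mid W=w,X=x]<\infty$ for every $q\ge1$.

(v) With $\iota=\sqrt{-1}$, there is $v_0>0$ such that $\sup_{w,x}\sup_{|v|\ge v_0}|E[e^{\iota vY}\mid W=w,X=x]|<1$.

**Assumption M$^t$.** (Conditions for $\tau^t$) Parts (ii)–(v) of Assumption M hold. Either part (i) holds, or the $W_i$ are nonrandom, $N_1/N$ has a limit in $(0,1)$, and the $(Y_i,X_i)$ are independent draws from the law of $(Y,X)$ given $W=W_i$.

The smoothness condition of Otsu and Rai (2015) corresponds to $s=k$. Part (v) is a uniform Cramér condition. It implies that the conditional variance of $Y$ is bounded away from zero.

Let $\mathcal J_M(i)$ be the set of the $M$ units of the opposite group nearest to $X_i$ in Euclidean distance, or that whole group if it is smaller. The bias-corrected estimator of Abadie and Imbens (2011) is
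$$\tilde\theta=\frac1{N_G}\sum_iG_i(2W_i-1)\Big[Y_i-\frac1M\sum_{j\in\mathcal J_M(i)}\{Y_j+\hat\mu(1-W_i,X_i)-\hat\mu(1-W_i,X_j)\}\Big].\tag{1}$$

The choice of $\hat\mu$ matters at second order, so we specify it. Fix an integer $p\ge\lceil s\rceil-1$. The choice $p=2k-1$ requires no knowledge of $s$. Let $P(z)$ be the vector of monomials of degree at most $p$, let $K(z)=\max\{1-|z|,0\}$, and put $z_l=(X_l-x)/h$. The local polynomial weights with bandwidth $h$ are
$$b_l(w,x;h)=I\{W_l=w\}K(z_l)P(0)^\top\Gamma^{-1}P(z_l),\qquad \Gamma=\sum_{j:W_j=w}K(z_j)P(z_j)P(z_j)^\top .$$
They are trimmed to zero if the smallest eigenvalue of $\Gamma$ is below one.

Take integers $L$ with $L/\log N\to\infty$ and $L=N^{o(1)}$, for example $L=\lceil\log^2N\rceil$. Let $h_L(w,x)$ be the distance from $x$ to its $L$-th nearest neighbor in group $w$, and let $\bar h=N^{-1/(2k)}$. Define
$$\hat b_l(w,x)=b_l(w,x;h_L(w,x)),\qquad \bar b_l(w,x)=b_l(w,x;\bar h),$$
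with $\hat b_l=0$ if group $w$ has fewer than $L$ units. We use $\hat\mu=\sum_l\hat b_lY_l$ in (1), and $\bar\mu=\sum_l\bar b_lY_l$ to form residuals.

The estimator is linear in the outcomes: $\tilde\theta=N_G^{-1}\sum_l\omega_lY_l$, where
$$\omega_l=(2W_l-1)\Big(G_l+\sum_iG_i\pi_{il}\Big),\qquad \pi_{il}=\frac1M\sum_{j\in\mathcal J_M(i)}\big[I\{l=j\}+\hat b_l(1-W_i,X_i)-\hat b_l(1-W_i,X_j)\big].\tag{2}$$
Let $\omega_l^0$ be the usual matching weight, obtained by deleting the $\hat b_l$ terms from (2). Lemma 1(c) and (A.6) below show that $\sqrt N(\tilde\theta-\theta)$ differs by $o_p(1)$ from the same quantity for the simple matching estimator with its conditional bias removed exactly. Our choice of $\hat\mu$ therefore leaves the fixed-$M$ limit theory unchanged.

## 3. Wild Bootstrap

Define
$$e_i=Y_i-\mu(D_i),\qquad \xi_i=G_i\{\mu(1,X_i)-\mu(0,X_i)-\theta\},\qquad \eta_i=\omega_ie_i+\xi_i .$$
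Then $N_G(\tilde\theta-\theta)$ equals $\sum_i\eta_i$ up to a small bias. The sample counterparts are
$$\hat e_i=Y_i-\bar\mu(D_i),\qquad \hat\xi_i=G_i\{\bar\mu(1,X_i)-\bar\mu(0,X_i)-\tilde\theta\},\qquad \hat\eta_i=\omega_i\hat e_i+\hat\xi_i .$$
Through $\bar\mu$, the outcome $Y_l$ enters $\hat\eta_i$ with coefficient
$$H_{il}=G_i\{\bar b_l(1,X_i)-\bar b_l(0,X_i)\}-\omega_i\bar b_l(D_i).$$
We studentize with a leverage correction in the spirit of MacKinnon and White (1985):
$$T=\frac{N_G(\tilde\theta-\theta)}{\sqrt N\hat\sigma},\qquad \hat\sigma^2=\frac1N\sum_l(\hat\eta_l^2-a_l\hat e_l^2),\qquad a_l=2\omega_lH_{ll}+\sum_iH_{il}^2 .\tag{3}$$
Here and below, a statistic is set to zero when it is undefined.

Let $\varepsilon_1^*,\dots,\varepsilon_N^*$ be i.i.d. and independent of $\mathbf Z$, from a fixed law with all moments finite and
$$E[\varepsilon_i^*]=0,\qquad E[\varepsilon_i^{*2}]=E[\varepsilon_i^{*3}]=1 .$$
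Mammen's (1993) two-point law qualifies. The studentized analog of the Otsu–Rai statistic is
$$R^*=\frac{\sum_i\hat\eta_i\varepsilon_i^*}{(\sum_i\hat\eta_i^2\varepsilon_i^{*2})^{1/2}} .$$

This statistic ignores two effects. First, the error in $\bar\mu$ enters $\hat\sigma^2$ linearly and is correlated with $\tilde\theta$. Second, $D_i$ affects both $\xi_i$ and the weights of nearby units. To estimate these effects, let $\omega_{l,-i}$ be the weight (2) computed without unit $i$, with the same $M$ and $L$, and put
$$\hat\beta=\frac1{N\hat\sigma^3}\sum_{i,l}\hat\xi_iH_{il}\omega_l\hat e_l^2,\qquad \hat\gamma=\frac1{N\hat\sigma^3}\sum_{i\ne l}\hat\xi_i(\omega_l^2-\omega_{l,-i}^2)\hat e_l^2 .$$
Both are computed once, before resampling. Our bootstrap counterpart of $T$ is
$$T^*=R^*-N^{-1/2}(\hat\beta R^{*2}+\hat\gamma/2).\tag{4}$$

The population coefficients are $\sigma_N^2=N^{-1}\sum_iE[\eta_i^2]$ and
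$$\kappa_N=\frac{\sum_iE[\eta_i^3]}{N\sigma_N^3},\qquad \beta_N=\frac{\sum_{i,l}E[\xi_iH_{il}\omega_le_l^2]}{N\sigma_N^3},\qquad \gamma_N=\frac{\sum_{i\ne l}E[\xi_i\omega_l^2e_l^2]}{N\sigma_N^3}.$$
With $\Phi$ and $\phi$ the standard normal distribution function and density, let
$$\Psi(t;\kappa,\beta,\gamma)=\Phi(t)+\frac{\phi(t)}{\sqrt N}\Big\{\frac\kappa6(2t^2+1)+\beta t^2+\frac\gamma2\Big\}.$$

**Theorem 1.** *Fix $k,M\ge1$, and let $\hat\mu$ and $\bar\mu$ be as in Section 2. Suppose that $\theta=\tau$ and Assumption M holds, or that $\theta=\tau^t$ and Assumption M$^t$ holds. Put $\rho=s/(2k)\in[1/2,1]$. Then for every $\epsilon>0$:*

*(i)* $\displaystyle\sup_t|\Pr\{T\le t\}-\Psi(t;\kappa_N,\beta_N,\gamma_N)|=O(N^{-\rho+\epsilon})$.

*(ii)* $\displaystyle\sup_t|\Pr\{T^*\le t\mid\mathbf Z\}-\Pr\{T\le t\}|=O_p(N^{-\rho+\epsilon})$.

*(iii) For $\alpha\in(0,1)$, the quantile $q_\alpha^*=\inf\{t:\Pr\{T^*\le t\mid\mathbf Z\}\ge\alpha\}$ satisfies $\Pr\{T\le q^*_\alpha\}=\alpha+O(N^{-\rho+\epsilon})$.*

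By part (iii), the interval $[\tilde\theta-q^*_{1-\alpha}\sqrt N\hat\sigma/N_G,\infty)$ covers $\theta$ with probability $1-\alpha+O(N^{-\rho+\epsilon})$. The errors are $o(N^{-1/2})$ as soon as $s>k$. The dimension enters the exponent only through $s/k$, although the matching discrepancies are of order $N^{-1/k}$.

## 4. Role of the Adjustment

If the conditional treatment effect is constant, then $\xi_i=0$ and $\beta_N=\gamma_N=0$. With heterogeneous effects, the two estimands behave differently. Let
$$d_N=\sup_t|\Pr\{R^*\le t\mid\mathbf Z\}-\Pr\{T\le t\}|$$
be the error of the unadjusted bootstrap.

**Theorem 2.** *Fix $k,M\ge1$, and let $\hat\mu$ and $\bar\mu$ be as in Section 2.*

*(i) Let $\theta=\tau$ and let Assumption M hold. Suppose that the density of $X$ and the propensity score are Hölder continuous on $\mathbb X$ with exponent $\nu\in(0,1/2]$. Then for every $\epsilon>0$,*
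$$|\beta_N|+|\gamma_N|=O(N^{-\nu/k+\epsilon}),\qquad d_N=O_p(N^{-\rho+\epsilon}+N^{-1/2-\nu/k+\epsilon}).$$

*(ii) Let $\theta=\tau^t$ and let the sample be i.i.d. Let $X$ be uniform on $[-1,1]^k$ with first coordinate $X^{(1)}$. Given $X$, let $Y(1)$ be normal with mean $X^{(1)}$ and variance one, and let $Y(0)$ be normal with mean zero and variance $2+X^{(1)}$. Let $W$ be an independent fair coin. Then for some $c>0$,*
$$\Pr\{d_N\ge cN^{-1/2}\}\to1,\qquad \liminf_N\sqrt N\sup_t|\Pr\{T\le t\}-\Phi(t)|\ge c .$$

The design in part (ii) satisfies Assumption M$^t$ with $s=2k$, so there $T^*$ has error $O_p(N^{-1+\epsilon})$.

The contrast has a simple explanation. For $\tau$, a large value of $\sum_i\xi_i$ signals more units of both groups where the effect is large. Locally this amounts to rescaling the covariates, which leaves the matching weights unchanged. For $\tau^t$, it signals more treated units only, and this raises the weights of nearby controls.

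## 5. Conclusion

Under smoothness $s>k$ and the other conditions of Section 2, a studentized wild bootstrap with a quadratic adjustment is second-order accurate for matching estimators with a fixed number of matches. We do not know whether the exponent $s/(2k)$ is the best possible. Control groups of larger order than the treated group, discrete outcomes, and matching on an estimated propensity score are not covered.

## Appendix A. Mathematical Appendix

### A.1. Conventions and properties of the weights

Throughout, $N$ is large, and $c,C$ are positive constants that do not depend on $N$. Ties between distances have probability zero and are ignored. We write $B(x,h)$ for a closed ball and $\sigma_i^2=E[e_i^2\mid\mathbf D]$. The $\xi_i$ are independent and bounded, with mean zero.

A quantity is *negligible* if it is $O(N^{-q})$ for every $q$. An event is *overwhelming* if its complement has negligible probability. As in random matrix theory, $U\prec u_N$, or $U=O_\prec(u_N)$, means that $\{|U|\le N^\epsilon u_N\}$ is overwhelming for every $\epsilon>0$, uniformly in any indices. For nonrandom $U$ this says $U=O(N^\epsilon u_N)$ for every $\epsilon>0$.

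If $|U|\le N^C$ and $u_N\ge N^{-C}$, then $U\prec u_N$ implies $\|U\|_q\prec u_N$ for every $q$. Because of the trimming, all weights defined above are bounded by $N^C$.

We use Burkholder's inequality in the form $\|\sum_jm_j\|_q^2\le C_q\sum_j\|m_j\|_q^2$, for martingale differences $m_j$ and $q\ge2$. For independent centered pairs $(U_i,U_i')$ with bounded moments of each order, and nonrandom coefficients, it gives
$$\Big\|\sum_i\alpha_iU_i\Big\|_q^2\le C_q\sum_i\alpha_i^2,\qquad \Big\|\sum_{i\ne l}B_{il}U_iU_l'\Big\|_q^2\le C_q\sum_{i\ne l}B_{il}^2 .\tag{A.1}$$
For the second bound, treat $l<i$ and $l>i$ separately. If $F$ is a function of independent variables, let $\Delta_jF$ be $F$ minus its value when the $j$-th variable is replaced by an independent copy. Then
$$\|F-EF\|_q^2\le C_q\sum_j\|\Delta_jF\|_q^2 .\tag{A.2}$$

Put $L_0=(L\log N)^{1/2}$, $r_0=(L_0/N)^{1/k}$ and $r=(L/N)^{1/k}$. Thus $r_0/r\to0$ and $r\prec N^{-1/k}$. Partition $\mathbb R^k$ into cubes of side $r_0$. Call a configuration of units *regular* if every cube contains at most $C_0L_0$ units and every cube inside $\mathbb X$ contains at least $c_0L_0$ units of each group.

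Let $\mathcal R$ be the event that the sample is regular and remains so after up to three units are deleted or replaced by arbitrary points of $\{0,1\}\times\mathbb X$. Since $L_0/\log N\to\infty$, Chernoff's bound shows that $\mathcal R$ is overwhelming for suitable $c_0,C_0$. The same holds conditionally on $D_1$, uniformly in its value.

**Lemma 1.** *The following hold in every regular configuration, for $x\in\mathbb X$.*

*(a) $|\bar b_l(w,x)|\le CN^{-1/2}I\{|X_l-x|\le\bar h\}$, the function $\bar b_l(w,\cdot)$ has Lipschitz constant $CN^{-1/2}/\bar h$, and $|\sum_l\bar b_l(w,x)\mu(D_l)-\mu(w,x)|\le CN^{-\rho}$. A replacement of unit $j\ne l$ that preserves regularity changes $\bar b_l(w,x)$ by at most $C/N$, and only if the old or new $X_j$ lies in $B(x,\bar h)$.*

*(b) $\sum_l|\pi_{il}|\le C$, and $\sum_l\pi_{il}g(X_l)=g(X_i)$ for polynomials $g$ of degree at most $p$. For some constant $C_1$, the vector $(\pi_{il})_l$ is supported on, and determined by, the units in $B(X_i,C_1r)$. Moreover $|\omega_l|\le CL$, and $\omega_l$ is the same in any two regular configurations that agree on $B(X_l,2C_1r)$.*

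*(c) $\max_l|\omega_l-\omega_l^0|\le Cr_0/r$. There are at least $cN$ treated units, and each has $\omega_l\ge1/2$.*

*Proof.* The set $\mathbb X$ contains a ball. Shrinking it toward $x$ shows that, for $h\le\operatorname{diam}\mathbb X$, the set $\mathbb X\cap B(x,h/2)$ contains a ball of radius $ch$. Counting cubes, we find that for $Cr_0\le h\le\operatorname{diam}\mathbb X$,
$$B(x,h)\text{ contains between }cNh^k\text{ and }CNh^k\text{ units of each group.}\tag{A.3}$$
Hence $cr\le h_L\le Cr$, every match of unit $i$ lies within $Cr_0$ of $X_i$, and $N_1\ge cN$.

Let $v$ be a unit vector. By compactness, the maximum of $|v^\top P|$ over any ball of a given radius inside $B(0,1/2)$ is bounded below, uniformly in $v$ and the ball. The gradient of $v^\top P$ is bounded there. So $\mathbb X\cap B(x,h/2)$ contains a ball of radius $ch$ on which $|v^\top P((\cdot-x)/h)|\ge c$. For $cr\le h\le2\bar h$, this ball holds at least $cNh^k$ units of each group, and so $v^\top\Gamma v\ge cNh^k$.

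In this range of $h$, trimming is therefore inactive, the weights reproduce polynomials of degree at most $p$, and $|b_l|\le C(Nh^k)^{-1}I\{|X_l-x|\le h\}$. The functions $KP$ and $KPP^\top$ are bounded and Lipschitz. The identity $\Gamma^{-1}-\Gamma'^{-1}=\Gamma^{-1}(\Gamma'-\Gamma)\Gamma'^{-1}$ then gives
$$|b_l(w,x;h)-b_l(w,x';h')|\le\frac{C}{Nh^k}\cdot\frac{|x-x'|+|h-h'|}{h}\tag{A.4}$$
whenever $|x-x'|+|h-h'|\le h/2$. The same identity shows that replacing one other unit changes $b_l$ by at most $C(Nh^k)^{-2}$.

Part (a) follows from these bounds and Taylor's theorem, since $N\bar h^k=N^{1/2}$ and $\bar h^s=N^{-\rho}$. Part (b) follows from (2) and (A.3), since $h_L$ is of order $r$. For (c), note that $h_L(w,\cdot)$ has Lipschitz constant one. By (A.4), each difference of $\hat b_l$ terms in (2) is at most $Cr_0/(Lr)$. It is nonzero for at most $CL$ values of $i$. Finally, $\omega_l^0\ge1$ for treated units. ∎

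From (2), every function $g$ on $\{0,1\}\times\mathbb X$ satisfies
$$\sum_l\omega_lg(D_l)-\sum_iG_i\{g(1,X_i)-g(0,X_i)\}=\sum_iG_i(2W_i-1)\Big\{g(1-W_i,X_i)-\sum_l\pi_{il}g(1-W_i,X_l)\Big\}.\tag{A.5}$$
Take $g=\mu$. On $\mathcal R$, Lemma 1(b) and Taylor's theorem bound the right side by $CNr^s$. Since $\sqrt Nr^s\prec N^{1/2-2\rho}\le N^{-\rho}$, we obtain from this and (A.1) that
$$\frac{N_G(\tilde\theta-\theta)}{\sqrt N}=\frac1{\sqrt N}\sum_i\eta_i+O_\prec(N^{-\rho}),\qquad \tilde\theta-\theta\prec N^{-1/2}.\tag{A.6}$$
Lemma 1 also gives $c\le\sigma_N\prec1$.

### A.2. Proof of Theorem 1 (i)

We rely on the following expansion, proved in Section A.5. It is stated for general arrays because we also apply it to the bootstrap.

**Lemma 2.** *For each $N$, let $D_1,\dots,D_N$ be independent. Given $\mathbf D$, let $e_1,\dots,e_N$ be independent with mean zero, variances $\sigma_i^2$, and $E[|e_i|^q\mid\mathbf D]\le C_q$ for all $q$. Let $\xi_i$ be a mean zero function of $D_i$ with $|\xi_i|\le C$. Let $\omega_i$, $\lambda_i$ and $A_{il}=A_{li}$ be functions of $\mathbf D$ bounded by $N^C$, with*
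$$\omega_i\prec1,\qquad\lambda_i\prec1,\qquad A_{il}\prec N^{-1/2},\qquad\#\{l:A_{il}\ne0\}\prec N^{1/2}.$$
*Put $\eta_i=\omega_ie_i+\xi_i$, assume $N^{-1}\sum_iE[\eta_i^2]=1$, and define*
$$S=\frac1{\sqrt N}\sum_i\eta_i,\qquad Q=\frac1N\sum_{i\ne l}A_{il}e_ie_l,\qquad\Lambda=\frac1N\sum_i(\eta_i^2+2\lambda_ie_i)+Q-1,$$
$$V_1=\frac1N\sum_l\omega_l^2\sigma_l^2,\quad V_2=\frac1N\sum_l\omega_l^3E[e_l^3\mid\mathbf D],\quad V_3=\frac1N\sum_l\omega_l^2\sigma_l^2\xi_l,\quad V_4=\frac1N\sum_l\lambda_l\omega_l\sigma_l^2 .$$
*Suppose that:*

*(a) $V_m-EV_m\prec N^{-1/2}$ for $m=1,\dots,4$.*

*(b) $\sum_jE|\Delta_jV_1|+\sum_{i<j}E|\Delta_i\Delta_jV_1|\prec1$.*

*(c) For some $c>0$ and every $\epsilon>0$, the following event is overwhelming: for each $v$ with $N^\epsilon\le|v|\le N^{1/2-\epsilon}$, at least $cN$ indices $i$ satisfy $|E[e^{\iota v\omega_ie_i}\mid\mathbf D]|\le1-c$.*

*Put $\kappa=N^{-1}\sum_iE[\eta_i^3]$, $\beta=EV_4$ and $\gamma=N^{-1}\sum_{i\ne l}E[\xi_i\omega_l^2\sigma_l^2]$. Then $S,\kappa,\beta,\gamma\prec1$ and $\Lambda\prec N^{-1/2}$. If $T-S/\sqrt{1+\Lambda}\prec N^{-\rho}$ with $0<\rho\le1$, then*
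$$\sup_t|\Pr\{T\le t\}-\Psi(t;\kappa,\beta,\gamma)|\prec N^{-\rho}.$$

*Step 1: the regression error.* Let $\delta=\bar\mu-\mu$. By Lemma 1(a) and (A.1),
$$\delta(w,X_i)=\sum_j\bar b_j(w,X_i)e_j+O_\prec(N^{-\rho})\prec N^{-1/4}.\tag{A.7}$$
Call a $\mathbf D$-measurable matrix $(B_{il})$ *summable* if its absolute row and column sums are $\prec1$. For such a matrix,
$$\frac1N\sum_{i,l}B_{il}\,\delta(w,X_i)e_l^m\prec N^{-1/2},\qquad m=0,1,2.\tag{A.8}$$
Indeed, up to $O_\prec(N^{-\rho})$ the left side is $N^{-1}\sum_{l,j}B'_{lj}e_l^me_j$, where $B'_{lj}=\sum_iB_{il}\bar b_j(w,X_i)$ is summable with entries $\prec N^{-1/2}$. The diagonal terms contribute $O_\prec(N^{-1/2})$. In the other terms, split $e_l^m$ into its conditional mean and a centered part, and apply the two bounds in (A.1) given $\mathbf D$.

Now note that
$$\hat e_i-e_i=-W_i\delta(1,X_i)-(1-W_i)\delta(0,X_i),\qquad\hat\xi_i-\xi_i=G_i\{\delta(1,X_i)-\delta(0,X_i)-(\tilde\theta-\theta)\}.$$
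For summable $(B_{il})$, $\mathbf D$-measurable $\alpha_l\prec1$, and $m=2,3$, it follows that
$$\frac1N\sum_l\alpha_l(\hat e_l^2-e_l^2),\qquad\frac1N\sum_{i,l}B_{il}(\hat\xi_i\hat e_l^2-\xi_ie_l^2),\qquad\frac1N\sum_i(\hat\eta_i^m-\eta_i^m)\quad\text{are all }\prec N^{-1/2}.\tag{A.9}$$
To see this, expand each difference. Terms containing $\tilde\theta-\theta$ or at least two factors $\delta$ are handled by (A.6) and (A.7). The remaining terms have the form (A.8).

*Step 2: the variance estimator.* By Lemma 1, $H_{il}\prec N^{-1/2}$, and $H_{il}=0$ unless $|X_i-X_l|\le\bar h$. In particular $H$ is summable. Put $d_i=\sum_lH_{il}e_l$. Then
$$\hat\eta_i=\eta_i+d_i-G_i(\tilde\theta-\theta)+O_\prec(N^{-\rho}).$$
By (A.1),
$$\frac1N\sum_iG_i(\eta_i+d_i)=\frac1N\sum_i\xi_i+\frac1N\sum_l\Big(G_l\omega_l+\sum_iG_iH_{il}\Big)e_l\prec N^{-1/2}.$$
Together with (A.6), this gives $N^{-1}\sum_i\hat\eta_i^2=N^{-1}\sum_i(\eta_i+d_i)^2+O_\prec(N^{-\rho})$. Define
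$$\lambda_l=\sum_i\xi_iH_{il},\qquad A_{il}=\omega_iH_{il}+\omega_lH_{li}+\sum_jH_{ji}H_{jl}.$$
Then $\sum_i(\eta_i+d_i)^2=\sum_i(\eta_i^2+2\lambda_ie_i)+\sum_{i,l}A_{il}e_ie_l$. We have $\lambda_l\prec1$ and $A_{il}\prec N^{-1/2}$, and $A_{il}=0$ unless $|X_i-X_l|\le2\bar h$. Also $A_{ll}=a_l$. Taking $\alpha_l=\sqrt Na_l$ in (A.9) gives $N^{-1}\sum_la_l(\hat e_l^2-e_l^2)\prec N^{-1}$. Therefore
$$\hat\sigma^2=\frac1N\sum_i(\eta_i^2+2\lambda_ie_i)+\frac1N\sum_{i\ne l}A_{il}e_ie_l+O_\prec(N^{-\rho}).\tag{A.10}$$

By (A.6) and (A.10), part (i) follows from Lemma 2 applied to $\omega_i/\sigma_N$, $\xi_i/\sigma_N$, $\lambda_i/\sigma_N^2$ and $A_{il}/\sigma_N^2$, once conditions (a)–(c) are checked. Since $c\le\sigma_N\prec1$, we may check them without this normalization.

*Step 3: conditions (a)–(c).* For later use we also consider
$$V_5=\frac1N\sum_l\sigma_l^2\sum_{i\ne l}\xi_i(\omega_l^2-\omega_{l,-i}^2).$$
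Work on $\mathcal R$. By Lemma 1(b), $\omega_{l,-i}=\omega_l$ unless $|X_i-X_l|\le2C_1r$. So the matrix with off-diagonal entries $\omega_l^2-\omega_{l,-i}^2$ and zero diagonal is summable.

Replace $D_j$ by a copy $D_j'$. Let $\mathcal N_j$ consist of $j$ and the units within $2C_1r$ of $X_j$ or $X_j'$, so that $\#\mathcal N_j\le CL$. In $V_1,V_2,V_3,V_5$, only the summands with $l\in\mathcal N_j$ change. Hence $\Delta_jV_m\prec N^{-1}$ for these $m$.

Next consider $V_4=N^{-1}\sum_{i,l}\xi_iH_{il}\omega_l\sigma_l^2$. The terms with $i$ or $l$ in $\mathcal N_j$ contribute $O_\prec(N^{-1})$, both before and after the replacement. In the other terms only the $\bar b_l$ change. By Lemma 1(a) and (A.3), they change by at most $C/N$, and for at most $CN$ pairs $(i,l)$. So $\Delta_jV_4\prec N^{-1}$ as well. By (A.2),
$$V_m-EV_m\prec N^{-1/2},\qquad m=1,\dots,5.\tag{A.11}$$

On $\mathcal R$, we have $\Delta_i\Delta_jV_1=0$ unless one of $X_i,X_i'$ is within $4C_1r$ of one of $X_j,X_j'$, because otherwise no summand is affected by both replacements. That event has probability at most $CL/N$, and $\Delta_i\Delta_jV_1\prec N^{-1}$. Thus $E|\Delta_i\Delta_jV_1|\prec N^{-2}$, and (b) follows. Condition (c) holds for the treated units by Lemma 1(c) and Assumption M(v). ∎

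### A.3. Proof of Theorem 1 (ii) and (iii)

*Step 1: the estimated coefficients.* Put $\bar\sigma^2=N^{-1}\sum_i\hat\eta_i^2$ and $\hat\kappa=(N\bar\sigma^3)^{-1}\sum_i\hat\eta_i^3$. We claim that
$$\bar\sigma^2-\sigma_N^2,\quad\hat\sigma^2-\sigma_N^2,\quad\hat\kappa-\kappa_N,\quad\hat\beta-\beta_N,\quad\hat\gamma-\gamma_N\quad\text{are all }\prec N^{-1/2}.\tag{A.12}$$
For $\hat\sigma^2$ this follows from (A.10) and $\Lambda\prec N^{-1/2}$. In the averages defining the other four quantities, make three replacements, each at a cost $O_\prec(N^{-1/2})$:

1. Replace $\hat\eta_i,\hat\xi_i,\hat e_i$ by $\eta_i,\xi_i,e_i$, using (A.9).
2. Replace the result by its conditional mean given $\mathbf D$, using (A.1).
3. Replace this by its expectation, using (A.11) and (A.1).

For $\hat\gamma$ we arrive at $EV_5$. This equals $\sigma_N^3\gamma_N$, because $\xi_i$ has mean zero and is independent of $\omega_{l,-i}^2\sigma_l^2$.

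*Step 2: Cramér's condition in the bootstrap.* Let
$$\psi(v)=|Ee^{\iota v\varepsilon_1^*}|^2=E\cos\{v(\varepsilon_1^*-\varepsilon_2^*)\},\qquad F_v=\frac1N\sum_i\psi(v\hat\eta_i).$$
The function $\psi$ is Lipschitz. Given $\mathbf D\in\mathcal R$, each $\hat\eta_i$ is an affine function of $e_1,\dots,e_N$ in which $e_l$ has coefficient
$$O_{il}=\omega_iI\{i=l\}+H_{il}-G_i\omega_l/N_G .$$
Here $\sum_i|O_{il}|\le CL$, and $O_{ii}\ge1/4$ for treated $i$.

We have $\Pr\{|\varepsilon_1^*-\varepsilon_2^*|\ge1\}>0$. Integrating first over $e_i$ and using Assumption M(v) therefore gives $E[\psi(v\hat\eta_i)\mid\mathbf D]\le1-c$ for treated $i$ and $|v|\ge4v_0$. Hence $E[F_v\mid\mathbf D]\le1-c$.

Replacing $e_l$ by a copy $e_l'$ changes $F_v$ by at most $CL|v||e_l-e_l'|/N$. By (A.2), $F_v-E[F_v\mid\mathbf D]\prec N^{-\epsilon}$ uniformly in $|v|\le N^{1/2-\epsilon}$. Take a union bound over a grid of mesh $1/N$, and note that $v\mapsto F_v$ has Lipschitz constant $\prec1$. On an overwhelming event we obtain $F_v\le1-c$ for all $4v_0\le|v|\le N^{1/2-\epsilon}$. For each such $v$, at least $cN/2$ indices then satisfy $\psi(v\hat\eta_i)\le1-c/2$. The constant $c$ does not depend on $\epsilon$.

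*Step 3: the bootstrap expansion.* Given $\mathbf Z$, consider Lemma 2 with constant $\mathbf D$ and
$$e_i=\varepsilon_i^*,\qquad\omega_i=\hat\eta_i/\bar\sigma,\qquad\xi_i=\lambda_i=A_{il}=0 .$$
Then $R^*=S/\sqrt{1+\Lambda}$, $\kappa=\hat\kappa$ and $\beta=\gamma=0$. Conditions (a) and (b) are trivial.

By Steps 1 and 2 and a diagonal argument, there are $\epsilon_N\downarrow0$ and overwhelming events $\mathcal E_N$ on which $\max_i|\hat\eta_i|/\bar\sigma\le N^{\epsilon_N}$ and the property in (c) holds with $\epsilon_N$. Lemma 2 applies along every sequence of samples chosen from $\mathcal E_N$. Its conclusion therefore holds uniformly on $\mathcal E_N$, that is,
$$\sup_t|\Pr\{R^*\le t\mid\mathbf Z\}-\Psi(t;\hat\kappa,0,0)|\prec N^{-1}.\tag{A.13}$$

Fix a small $\epsilon>0$, and work on the overwhelming event $|\hat\kappa|,|\hat\beta|,|\hat\gamma|\le N^\epsilon$. By (A.13), $\Pr\{|R^*|>N^\epsilon\mid\mathbf Z\}\prec N^{-1}$. The map $y\mapsto y-N^{-1/2}(\hat\beta y^2+\hat\gamma/2)$ is increasing on $[-N^\epsilon,N^\epsilon]$. Its inverse at $|t|\le N^\epsilon/2$ is
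$$t+N^{-1/2}(\hat\beta t^2+\hat\gamma/2)+O(N^{-1+5\epsilon}).$$
Insert this in (A.13) and expand. Larger $|t|$ are handled by monotonicity of distribution functions. As $\epsilon$ is arbitrary, (A.12) yields
$$\sup_t|\Pr\{T^*\le t\mid\mathbf Z\}-\Psi(t;\kappa_N,\beta_N,\gamma_N)|\prec N^{-1}.\tag{A.14}$$
With part (i), this proves part (ii).

*Step 4: coverage.* Write $\Psi_N=\Psi(\cdot;\kappa_N,\beta_N,\gamma_N)$ and $u_N=N^{-\rho+\epsilon}$, where we may assume $\epsilon<\rho$. Since $\Psi_N$ is continuous with limits 0 and 1, there are nonrandom $t_\pm$ with $\Psi_N(t_\pm)=\alpha\pm2u_N$. By (A.14), the event $t_-\le q_\alpha^*\le t_+$ is overwhelming. Part (i), applied at $t_\pm$, proves part (iii). ∎

### A.4. Proof of Theorem 2

By Theorem 1(i), (A.12) and (A.13),
$$d_N=N^{-1/2}\sup_t\phi(t)|\beta_Nt^2+\gamma_N/2|+O_\prec(N^{-\rho}).\tag{A.15}$$

*Part (i).* We first bound $\beta_N$. Apply (A.5) to $g(w,x)=\{\mu(1,x)-\mu(0,x)-\tau\}\bar b_l(w,x)$ for a fixed $l$. The left side equals $-\lambda_l$. On $\mathcal R$, the function $g(w,\cdot)$ vanishes outside $B(X_l,\bar h)$ and has Lipschitz constant $CN^{-1/2}/\bar h$. The right side thus has at most $CN^{1/2}$ nonzero terms, each bounded by $CN^{-1/2}r/\bar h$. Hence $\lambda_l\prec N^{-1/(2k)}$, and so $\beta_N\prec N^{-1/(2k)}\le N^{-\nu/k}$.

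For $\gamma_N$, exchangeability gives
$$\sigma_N^3\gamma_N=E[\sigma_1^2\,\chi(D_1)],\qquad\chi(D_1)=E\Big[\omega_1^2\sum_{i\ge2}\xi_i\,\Big|\,D_1\Big].$$
In the $i$-th summand we may replace $\omega_1^2$ by $\omega_1^2-\omega_{1,-i}^2$. This shows $\chi\prec1$ uniformly.

Shrinking $\mathbb X$ toward an interior point by a factor $1-O(r)$ shows that the points within $O(r)$ of its boundary have probability $O(r)$. They contribute $O_\prec(N^{-1/k})$. It remains to prove $\chi(w,x)\prec N^{-\nu/k}$ when $B(x,C_3r)\subset\mathbb X$, for the constant $C_3$ chosen next.

Condition on $D_1=(w,x)$, and order the other units by distance from $x$. By (A.3), we can choose nonrandom integers $J_0\le J$ of order $L$ and constants $C_2,C_3$ such that, on $\mathcal R$:

- the nearest $J_0$ units include all those in $B(x,C_1r)$ and lie in $B(x,C_2r)$;
- the nearest $J$ units include all those in $B(x,(C_1+C_2)r)$;
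- the distance $R$ to the $(J+1)$-th nearest unit is at most $C_3r$.

Compute the weights $\pi_{i1}$ from unit 1 and the nearest $J$ units only. Let $F$ be $(1+\sum_i\pi_{i1})^2$, with the sum over the nearest $J_0$ units, truncated at $CL^2$. By Lemma 1(b), $F=\omega_1^2$ on $\mathcal R$. Moreover $F$ is unchanged when the covariates of these $J$ units are dilated about $x$, since the matches and the ratios $z_l$ with bandwidth $h_L$ are unchanged.

Now condition also on $R\le C_3r$ and on which units are nearer and farther than $R$. The $J$ nearer units are i.i.d. with the law of $(W,X)$ restricted to $|X-x|<R$. The farther units are independent of them, and i.i.d. with the law restricted to $|X-x|>R$.

For a nearer unit, Hölder continuity implies that $(W,(X-x)/R)$ is within total variation distance $Cr^\nu$ of a law that does not depend on $R$. That law is the product of the Bernoulli law with parameter $\Pr\{W=1\mid X=x\}$ and the uniform law on the unit ball. By dilation invariance there is a nonrandom $F_0=F_0(w,x)\in[0,CL^2]$ with
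$$|E[F\mid R]-F_0|\le CL^2Jr^\nu .$$

The sum of $\xi_i$ over the nearest $J+1$ units is $(J+1)\{\mu(1,x)-\mu(0,x)-\tau\}+O(Jr)$. Because $E\xi_i=0$, the sum over the farther units has conditional mean $O(Nr^k)=O(L)$. It is conditionally independent of $F$. Therefore
$$\Big|E\Big[(F-F_0)\sum_{i\ge2}\xi_i\,\Big|\,R\Big]\Big|\le C(J+L)L^2Jr^\nu+CL^2Jr\prec N^{-\nu/k}.$$
Given $D_1$ alone, $F_0\sum_{i\ge2}\xi_i$ has mean zero, and the events $\{R>C_3r\}$ and $\{F\ne\omega_1^2\}$ have negligible probability. This gives the bound on $\chi$. Part (i) now follows from (A.15).

*Part (ii).* Here $\tau^t=0$, $\xi_i=W_iX_i^{(1)}$, $\rho=1$, and $\omega_l=1$ for treated $l$. By symmetry, $\kappa_N=0$. In view of Theorem 1(i) and (A.15), both evaluated at $t=0$, it suffices to show $\liminf\gamma_N>0$.

Let $\mathcal C$ be the $\sigma$-field generated by all $W_i$ and the covariates of the controls. Below, $i$ and $j$ range over treated units. Given $\mathcal C$, the $X_i$ are i.i.d. uniform, and $\pi_{il}$ is a function of $X_i$ alone. Treated $l$ contribute nothing to $\gamma_N$. For a control $l$ we have $\omega_l=-\sum_j\pi_{jl}$, so
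$$E[\xi_i\omega_l^2\mid\mathcal C]=E\Big[\xi_i\Big(\pi_{il}^2+2\pi_{il}\sum_{j\ne i}\pi_{jl}\Big)\,\Big|\,\mathcal C\Big].$$
On $\mathcal R$, $\pi_{il}\ne0$ implies $|\xi_i-X_l^{(1)}|\le C_1r$. Summing over $i$ and $l$ gives
$$\sigma_N^3\gamma_N=\frac1N\sum_lE\big[(1-W_l)(2+X_l^{(1)})X_l^{(1)}\Omega_l\big]+o(1),\qquad\Omega_l=\omega_l^2+\sum_{i\ne j}\pi_{il}\pi_{jl}.$$

Reflecting all covariates through the origin preserves their law and the weights. So the part of this expression that is linear in $X_l^{(1)}$ vanishes. For $i\ne j$ we have $E[\pi_{il}\pi_{jl}\mid\mathcal C]=E[\pi_{il}\mid\mathcal C]^2\ge0$. Hence
$$\sigma_N^3\gamma_N\ge E\Big[\frac1N\sum_{l:W_l=0}(\omega_lX_l^{(1)})^2\Big]+o(1).$$
By Lemma 1(b),
$$-\frac1N\sum_{l:W_l=0}\omega_l|X_l^{(1)}|=\frac1N\sum_{i:W_i=1}|X_i^{(1)}|+O_p(r)\xrightarrow{p}\frac14 .$$
The Cauchy–Schwarz inequality gives $\liminf\sigma_N^3\gamma_N\ge1/16$.

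Under Assumption M(i)–(iii), the number of times a unit is used as a match has moments bounded uniformly in $N$ (Abadie and Imbens, 2006, Lemma 3). With Lemma 1(c), this gives $\sigma_N=O(1)$, and so $\liminf\gamma_N>0$. ∎

### A.5. Proof of Lemma 2

We linearize the denominator separately for each $t$, a device familiar from the theory of self-normalized sums. At high frequencies we condition on all but a subset of the errors, as is usual for $U$-statistics.

Put $S_\xi=N^{-1/2}\sum_i\xi_i$, $V_0=N^{-1}\sum_i\xi_i^2$, $\bar V_m=EV_m$ and $\kappa_\xi=N^{-1}\sum_iE[\xi_i^3]$. Then
$$\bar V_0+\bar V_1=1,\qquad\kappa=\bar V_2+3\bar V_3+\kappa_\xi,\qquad\sqrt NE[V_0S_\xi]=\kappa_\xi,\qquad\sqrt NE[V_1S_\xi]=\bar V_3+\gamma.\tag{A.16}$$
From (A.1) and (a), we have $S\prec1$, $V_0-\bar V_0\prec N^{-1/2}$, $\|Q\|_q\prec N^{-3/4}$ and $\Lambda\prec N^{-1/2}$. Clearly $\kappa,\beta\prec1$. Also $\gamma\prec1$, by (A.16), (a) and the Cauchy–Schwarz inequality.

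Thus $\Psi$ has a bounded derivative, and $S/\sqrt{1+\Lambda}-S/(1+\Lambda/2)\prec N^{-1}$. It is therefore enough to prove the expansion for $S/(1+\Lambda/2)$ with error $\prec N^{-1}$.

Fix a small $\epsilon>0$. Constants $C$ that appear in exponents below are absolute. For $|t|>N^\epsilon$ the error is negligible, so let $|t|\le N^\epsilon$. Outside the event $\{\Lambda\le-2\}$, which has negligible probability,
$$\frac S{1+\Lambda/2}\le t\iff U\le t,\qquad\text{where }U=S-\frac{t\Lambda}2.$$
Define
$$\Psi_t(y)=\Phi(y)+\frac{\phi(y)}{\sqrt N}\Big\{\frac{ty}2(\kappa+\gamma+2\beta)-\frac{y^2-1}6(\kappa+3\gamma)\Big\}.$$
Then $\Psi_t(t)=\Psi(t;\kappa,\beta,\gamma)$, and the Fourier–Stieltjes transform of $\Psi_t$ is
$$g_t(u)=e^{-u^2/2}\Big[1+\frac1{\sqrt N}\Big\{\frac{tu^2}2(\kappa+\gamma+2\beta)+\frac{(\iota u)^3}6(\kappa+3\gamma)\Big\}\Big].$$
We will show that
$$|Ee^{\iota uU}-g_t(u)|=O(N^{-1+C\epsilon})\quad\text{uniformly in }|t|\le N^\epsilon,\ |u|\le N^{1-3\epsilon}.\tag{A.17}$$

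This suffices. Esseen's smoothing inequality (Feller, 1971, Section XVI.3) states that for every $a>0$,
$$\sup_y|\Pr\{U\le y\}-\Psi_t(y)|\le\frac1\pi\int_{-a}^a\frac{|Ee^{\iota uU}-g_t(u)|}{|u|}\,du+\frac{24\sup_y|\Psi_t'(y)|}{\pi a}.$$
Take $a=N^{1-3\epsilon}$. For $|u|\le1/N$ the integrand is at most $E|U|+\sup|g_t'|=O(N^{C\epsilon})$. Elsewhere use (A.17). The total is $O(N^{-1+C\epsilon}\log N)$, and $\epsilon$ is arbitrary.

To prove (A.17), write $U=U_0-tQ/2$, where
$$U_0=S_\xi-\frac t2(V_0+V_1-1)+\frac1{\sqrt N}\sum_i\zeta_i,\qquad\zeta_i=\omega_ie_i-\frac t{2\sqrt N}\{\omega_i^2(e_i^2-\sigma_i^2)+2(\omega_i\xi_i+\lambda_i)e_i\}.$$
Given $\mathbf D$, the $\zeta_i$ are independent and centered.

Let $\mathcal G$ be the $\mathbf D$-measurable event on which the property in (c) holds, and on which the $\prec$ bounds for $\omega_i$, $\lambda_i$, $A_{il}$, the row counts of $A$ and $V_m-\bar V_m$ ($0\le m\le4$) hold with the factor $N^{\epsilon/4}$. It is overwhelming, and its complement contributes a negligible amount to every expectation below.

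*Step 1: decay of single factors.* We claim that on $\mathcal G$, for each $0<|u|\le N^{1-3\epsilon}$, there is a $\mathbf D$-measurable set $I(u)$ of at least $cN$ indices such that
$$\big|E[e^{\iota u(\zeta_i+ye_i)/\sqrt N}\mid\mathbf D]\big|\le\exp(-c\min\{u^2N^{-1-2\epsilon},1\})\quad\text{for }i\in I(u),\ |y|\le N^{-1/2+2\epsilon}.\tag{A.18}$$
Put $v=u/\sqrt N$. We have $E[|\zeta_i+ye_i-\omega_ie_i|\mid\mathbf D]\le CN^{-1/2+2\epsilon}$. So at frequencies up to $N^{1/2-3\epsilon}$, the conditional characteristic functions of $\zeta_i+ye_i$ and $\omega_ie_i$ differ by at most $CN^{-\epsilon}$. If $|v|\ge N^\epsilon$, the claim follows from (c).

Otherwise, choose $m$ with $N^\epsilon\le2^m|v|<2N^\epsilon$ and take the indices that (c) supplies at $2^mv$. Every characteristic function $f$ satisfies $1-|f(2v)|^2\le4(1-|f(v)|^2)$. Applying this $m$ times gives $1-|f(v)|^2\ge c4^{-m}\ge cv^2N^{-2\epsilon}/4$ for these indices, which proves the claim.

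*Step 2: the range $N^{1/4+2\epsilon}<|u|\le N^{1-3\epsilon}$.* On $\mathcal G$, each row of $A$ has at most $N^{1/2+\epsilon/4}$ nonzero entries. A greedy choice gives $I'\subset I(u)$ with $\#I'\ge N^{1/2-\epsilon}$ and $A_{il}=0$ for distinct $i,l\in I'$.

Given $\mathbf D$ and $\{e_l:l\notin I'\}$, the variable $U$ is a constant plus $N^{-1/2}\sum_{i\in I'}(\zeta_i+y_ie_i)$, where
$$y_i=-tN^{-1/2}\sum_{l\notin I'}A_{il}e_l .$$
On the overwhelming event $\max_{l\notin I'}|e_l|\le N^{\epsilon/2}$, we have $|y_i|\le N^{-1/2+2\epsilon}$. Then (A.18) bounds the conditional characteristic function of $U$ by $\exp(-cN^\epsilon)$. So $Ee^{\iota uU}$ is negligible in this range, as is $g_t(u)$.

*Step 3: removing $Q$ for $|u|\le N^{1/4+2\epsilon}$.* By Taylor's theorem,
$$|Ee^{\iota uU}-Ee^{\iota uU_0}|\le\frac{|ut|}2|E[Qe^{\iota uU_0}]|+\frac{u^2t^2}8E[Q^2].$$
The last term is $O(N^{-1+7\epsilon})$. On $\mathcal G$ we have $|E[e_ie^{\iota u\zeta_i/\sqrt N}\mid\mathbf D]|\le C|u|N^{-1/2+\epsilon}$, because $e_i$ is centered. Also $N^{-1}\sum_{i\ne l}|A_{il}|\le N^\epsilon$.

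Factor the conditional expectation of each term of $Qe^{\iota uU_0}$, and apply (A.18) with $y=0$ to the factors other than $i$ and $l$. This gives
$$|E[Qe^{\iota uU_0}\mid\mathbf D]|\le Cu^2N^{-1+3\epsilon}\exp(-cu^2N^{-2\epsilon}).$$
Hence $|Ee^{\iota uU}-Ee^{\iota uU_0}|=O(N^{-1+C\epsilon})$. For $N^{2\epsilon}<|u|\le N^{1/4+2\epsilon}$, (A.18) shows that $Ee^{\iota uU_0}$ is negligible. So (A.17) holds in that range.

*Step 4: the range $|u|\le N^{2\epsilon}$.* On $\mathcal G$,
$$\frac1N\sum_iE[\zeta_i^2\mid\mathbf D]=V_1-\frac t{\sqrt N}(V_2+2V_3+2V_4)+O(N^{-1+C\epsilon}),$$
$$\frac1N\sum_iE[\zeta_i^3\mid\mathbf D]=V_2+O(N^{-1/2+C\epsilon}),\qquad\max_iE[\zeta_i^4\mid\mathbf D]=O(N^{C\epsilon}).$$
Expand the logarithm of each $E[e^{\iota u\zeta_i/\sqrt N}\mid\mathbf D]$ to third order, and then expand the exponential of their sum. Since $|V_m-\bar V_m|\le N^{-1/2+\epsilon}$, we obtain
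$$\begin{aligned}E[e^{\iota uU_0}\mid\mathbf D]=e^{\iota uS_\xi-u^2\bar V_1/2}\Big[1&-\frac{\iota ut}2(V_0-\bar V_0)-\frac{\iota ut+u^2}2(V_1-\bar V_1)\\&+\frac1{\sqrt N}\Big\{\frac{tu^2}2(\bar V_2+2\bar V_3+2\beta)+\frac{(\iota u)^3}6\bar V_2\Big\}\Big]+O(N^{-1+C\epsilon}).\end{aligned}$$
The same expansion for the $\xi_i$ gives
$$Ee^{\iota uS_\xi}=e^{-u^2\bar V_0/2}\Big\{1+\frac{(\iota u)^3\kappa_\xi}{6\sqrt N}\Big\}+O(N^{-1+C\epsilon}).$$
Condition (b) holds trivially with $V_0$ in place of $V_1$. Lemma 3 below therefore gives, for $m=0,1$,
$$E[(V_m-\bar V_m)e^{\iota uS_\xi}]=\iota u\,e^{-u^2\bar V_0/2}E[V_mS_\xi]+O(N^{-1+C\epsilon}).$$
Take expectations and use (A.16). Up to $O(N^{-1+C\epsilon})$, $Ee^{\iota uU_0}$ equals
$$e^{-u^2/2}\Big[1+\frac1{\sqrt N}\Big\{\frac{tu^2}2(\kappa_\xi+\bar V_2+3\bar V_3+\gamma+2\beta)+\frac{(\iota u)^3}6(\kappa_\xi+\bar V_2+3\bar V_3+3\gamma)\Big\}\Big]=g_t(u).$$
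With Step 3, this proves (A.17). ∎

**Lemma 3.** *Let $D_i$ and $\xi_i$ be as in Lemma 2, let $S_\xi=N^{-1/2}\sum_i\xi_i$, and let $F$ be a bounded function of $\mathbf D$. Then for all real $u$,*
$$\big|E[(F-EF)e^{\iota uS_\xi}]-\iota uE[FS_\xi]\,Ee^{\iota uS_\xi}\big|\le\frac{Cu^2}N\Big(\sum_jE|\Delta_jF|+\sum_{i<j}E|\Delta_i\Delta_jF|\Big).$$

*Proof.* We use a martingale form of the Hoeffding decomposition. Put
$$F_j=E[F\mid D_j]-EF,\qquad F_{ij}=E[\Delta_i\Delta_jF\mid D_1,\dots,D_i,D_j]\quad(i<j).$$
The $j$-th martingale difference of $F$ along $D_1,\dots,D_N$ is $F_j+\sum_{i<j}F_{ij}$. Given $D_j$, the $F_{ij}$ are martingale differences in $i$. Decompose $\Theta=e^{\iota uS_\xi}$ in the same way. By orthogonality,
$$E[(F-EF)\Theta]=\sum_jE[F_j\Theta_j]+\sum_{i<j}E[F_{ij}\Theta_{ij}].$$
Since $\Theta$ is a product over units, $|\Theta_{ij}|\le Cu^2/N$ and
$$\Theta_j=\big(e^{\iota u\xi_j/\sqrt N}-Ee^{\iota u\xi_j/\sqrt N}\big)\prod_{l\ne j}Ee^{\iota u\xi_l/\sqrt N}=\frac{\iota u\xi_j}{\sqrt N}E\Theta+O(u^2/N).$$
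The claim follows from $E[F_j\xi_j]=E[F\xi_j]$, $E|F_j|\le E|\Delta_jF|$ and $E|F_{ij}|\le E|\Delta_i\Delta_jF|$. ∎
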